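# A Short Proof of the Exponential Regret Bound for Gaussian Process Bandits with Deterministic Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the theorem of (de Freitas et al., 2012a), according to which a branch and bound algorithm optimizes a noiselessly observed Gaussian process (GP) in dimension $d$ with regret $\mathcal{O}\big(e^{-\tau t/(\ln t)^{d/4}}\big)$. The original argument uses three lemmas on interpolation in Hilbert spaces, and a difference equation that is estimated through a differential equation. We replace the lemmas by one Taylor expansion and the two equations by a packing bound. The proof also gives a stronger bound, whose constants do not depend on the lattice of admissible points. The stronger bound holds at interior maxima for all the kernels in the theorem, and at boundary maxima whenever the gradient of the process is nondegenerate. An example shows that it can fail in the remaining case.

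## 1. Introduction

Consider a continuous function $f$ on a compact set $\mathcal{D}\subseteq\mathbb{R}^d$, and suppose that we want to locate its unique maximizer
$$x_M=\operatorname*{argmax}_{x\in\mathcal{D}}f(x)$$
from exact evaluations at points $x_1,x_2,\dots$. The quality of a point is measured by its regret $r(x)=f(x_M)-f(x)$.

When $f$ is drawn from a smooth GP, (de Freitas et al., 2012a) obtain exponentially decreasing regret by alternating two operations. The first samples the current region on a finer mesh. The second discards the points that the posterior rules out. Their analysis combines the confidence bounds of (Srinivas et al., 2010) with the fact that the posterior standard deviation is quadratic in the mesh size. We keep this plan, which is theirs.

The main obstacle in their proof is a circular dependence. The confidence parameter $\beta$ grows with the number of samples, the number of samples depends on the size of the surviving region, and that size depends on $\beta$. They model this by a difference equation and pass to the corresponding differential equation. Our observation is that there is no need to follow this evolution. To bound $r(x_t)$, one may replace every earlier value of $\beta$ by $\beta_t$. Every round so far, including the first, then costs $\mathcal{O}(\beta_t^{d/4})$ samples, and dividing $t$ by this cost bounds the number of rounds from below. We also prove the variance bound in one display, in place of Lemmas 1–3 of (de Freitas et al., 2012b).

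The work closest to ours is the original proof, and we know of no other proof of this theorem. The later exponential rates of (Kawaguchi et al., 2015) and (Tran-The et al., 2021) concern different algorithms. Counting near-optimal points one scale at a time is a classical idea, cf. (Du & Kearfott, 1994) and (Munos, 2011). So is bounding the posterior variance by the error of a local interpolant (Wendland, 2005), here linear interpolation on a simplex (Waldron, 1998).

A maximum on the boundary needs one more argument. As noted in (Iwazaki, 2025), a nonzero gradient there does not make $f$ decrease linearly when $d\ge2$. We obtain quadratic decrease from the convexity of $\max f$ in a single Gaussian coordinate. This device is not ours. It is used for uniqueness of the maximizer in (Kim & Pollard, 1990), and related arguments treat generic quadratic growth (Drusvyatskiy & Lewis, 2011) and near-maximizers of GPs (Ota, 2026).

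## 2. Gaussian process bandits

### 2.1. Gaussian processes

Throughout, $\mathcal{D}$ has more than one point and $f\sim\mathrm{GP}(0,\kappa)$ has continuous paths on $\mathcal{D}$. Write $\kappa(x,y)=\langle\phi(x),\phi(y)\rangle$, where the feature map $\phi$ takes values in a Hilbert space.

The kernel is assumed to be *four times differentiable along the diagonal*. By this we mean that its derivatives of order up to two in each argument exist and are continuous near the diagonal. It is standard that $\phi$ is then twice continuously differentiable, and that inner products of its derivatives are the corresponding derivatives of $\kappa$ (Steinwart & Christmann, 2008, Lemma 4.34, applied twice). We set
$$Q=\max\big\{\|\partial_v^2\phi(x)\| : x\in\operatorname{conv}(\mathcal{D}),\ \|v\|=1\big\}.$$

We call $\kappa$ *nondegenerate at* $x$ if $\partial_v\phi(x)\neq0$ for all $v\ne0$, that is, if the gradient of the process at $x$ has nonsingular covariance.

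Given exact values at $x_1,\dots,x_T$, the value $f(x)$ has law $\mathcal{N}(\mu_T(x),\sigma_T^2(x))$. The mean $\mu_T(x)$ is the best linear predictor, and $\sigma_T(x)$ is its error:
$$\sigma_T(x)=\min_{\lambda\in\mathbb{R}^T}\Big\|\phi(x)-\sum_i\lambda_i\phi(x_i)\Big\|.\tag{1}$$
The same is true when each $x_i$ is chosen as a function of the earlier observations.

### 2.2. Surrogates for optimization

Samples are taken from a finite lattice $\mathcal{L}\subseteq\mathcal{D}$, in rounds $k=1,2,\dots$. Let $T_k$ be the number of distinct points sampled by the end of round $k$. For $\alpha\in(0,1)$, the upper and lower confidence bounds after that round are
$$u_k=\mu_{T_k}+\sqrt{\beta_{T_k}}\,\sigma_{T_k},\qquad \ell_k=\mu_{T_k}-\sqrt{\beta_{T_k}}\,\sigma_{T_k},\qquad\text{where}\quad\beta_T=2\ln\frac{|\mathcal{L}|T^2}{\alpha}.$$

### 2.3. The algorithm

A set of points is a *$\delta$-cover* of $\mathcal{R}$ if every point of $\mathcal{R}$ lies in a simplex of diameter at most $\delta$ with vertices in that set. Let $B(p,\rho)$ be the closed ball with centre $p$ and radius $\rho$, and put $\delta_k=2^{-k}$.

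---

**Algorithm 1** Branch and Bound (de Freitas et al., 2012a)

Set $\mathcal{R}_0=\mathcal{D}$. For $k=1,2,\dots$:

- **Sample.** Evaluate $f$ at new points of $\mathcal{L}$ so that the sampled points form a $\delta_k$-cover of $\mathcal{R}_{k-1}$.
- **Shrink.** Let $z_k$ maximize $\ell_k$ over $\mathcal{R}_{k-1}$, and set
$$\widetilde{\mathcal{R}}_k=\{x\in\mathcal{R}_{k-1}: u_k(x)\ge \ell_k(z_k)\}.$$
Choose $a_k,b_k\in\widetilde{\mathcal{R}}_k$ as far apart as possible, and set
$$\mathcal{R}_k=\mathcal{D}\cap B\big(\tfrac12(a_k+b_k),\,\|a_k-b_k\|\big).$$

Stop when $\mathcal{R}_k\cap\mathcal{L}=\varnothing$ or when the lattice allows no further refinement.

---

The maxima exist by compactness, and ties are broken measurably. The triangle inequality gives $\widetilde{\mathcal{R}}_k\subseteq\mathcal{R}_k$.

The original paper describes the sampling step in words: each round uses a sublattice of double the previous density, restricted to the current region. We use only the following features of such a scheme, for some fixed $\gamma\in(0,1]$.

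- **(S1)** Round $k$ adds at least one point. The points it adds lie within $\delta_k$ of $\mathcal{R}_{k-1}$ and are at least $\gamma\delta_k$ apart.
- **(S2)** The mesh does not fall below the resolution of the lattice: round $k$ takes place only if $\mathcal{L}$ is a $(\delta_k/\gamma)$-cover of $\mathcal{D}$.

For example, let $\mathcal{L}$ be a dyadic grid in $[0,1]^d$ and let $\gamma\le d^{-1/2}$ be a power of $2$. Round $k$ then samples the corners of the dyadic cubes of side $\gamma\delta_k$ that meet $\mathcal{R}_{k-1}$.

## 3. Analysis

The first ingredient is the variance bound of (de Freitas et al., 2012a), with the same constant. All proofs are in the appendix.

**Proposition 1 (Variance Bound)** *If $x_1,\dots,x_T\in\mathcal{D}$ form a $\delta$-cover of $\mathcal{R}$, then $\sup_{\mathcal{R}}\sigma_T\le Q\delta^2/4$.*

### 3.1. Finiteness of regret

Part (a) below is the original theorem, together with its authors' remark that $\tau$ does not depend on the lattice. Part (b) is the stronger bound that our proof produces.

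**Theorem 2** *Assume the following:*

1. *$\alpha\in(0,1)$, the set $\mathcal{D}\subseteq\mathbb{R}^d$ is compact, and $\kappa$ is four times differentiable along the diagonal.*
2. *The sample $f\sim\mathrm{GP}(0,\kappa)$ is continuous and has a unique maximizer $x_M$, for which one of these conditions holds:*
   - (†) *$x_M$ is interior to $\mathcal{D}$, and $c_2\|x-x_M\|^2\le r(x)\le c_1\|x-x_M\|^2$ near $x_M$ for some $c_1,c_2>0$;*
   - (‡) *$x_M\in\partial\mathcal{D}$, both $f$ and $\partial\mathcal{D}$ are smooth at $x_M$, and $\nabla f(x_M)\ne0$.*
3. *The points $x_t$ are produced by Algorithm 1 on a lattice $\mathcal{L}$, as in Section 2.3.*

*Then the following statements hold outside an event of probability at most $\alpha$.*

*(a) There are $A,\tau>0$, with $\tau$ independent of $\mathcal{L}$ and $\alpha$, such that every sample with $t\ge2$ satisfies*
$$r(x_t)<Ae^{-\frac{\tau t}{(\ln t)^{d/4}}}.$$

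*(b) Suppose that (†) holds, or that (‡) holds and $\kappa$ is nondegenerate at $x_M$. Then there are $A_0,\tau_0>0$, depending only on $f,\kappa,\mathcal{D},\gamma$, such that every sample satisfies*
$$r(x_t)\le A_0\,\beta_t^{1/4}\,e^{-\tau_0t/\beta_t^{d/4}}.\tag{2}$$

The cumulative regret is therefore bounded, and the proof shows how the bound depends on the lattice.

**Corollary 3** *In the setting of Theorem 2(b), and outside the same event,*
$$\sum_t r(x_t)\le A_1\big(\ln(|\mathcal{L}|/\alpha)\big)^{(d+1)/4},$$
*where $A_1$ depends only on $f,\kappa,\mathcal{D},\gamma$.*

**Remark 4** *A run has at most $|\mathcal{L}|$ samples. Read literally, the original statement (a) can therefore be satisfied just by enlarging $A$. This is why we prove (b), which allows no such escape, and then deduce (a) without using that the run is finite. We appeal to finiteness only for a boundary maximum at which $\kappa$ is degenerate. In that case (b) can be false, as Appendix B shows.*

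### 3.2. Remarks on the main theorem

#### 3.2.1. On the statement of Theorem 2

**A. The standard kernels are nondegenerate.** The kernels proposed in the original paper, including the squared exponential and Matérn families, are isotropic after a rescaling of the axes. In the rescaled coordinates, $\|\partial_v\phi(x)\|$ is the same for all $x$ and all unit vectors $v$. If it were zero, $f$ would be constant and would not have a unique maximizer. So for these kernels, part (b) covers both (†) and (‡).

**B. Assumptions on $\mathcal{L}$.** The original statement asks for a lattice that is divisible by $2$ and sufficiently fine. Here the lattice enters only through (S1) and (S2), and (S2) is used only at the point $x_M$. Some rule like (S1) is indispensable, since otherwise the first round could sample all of $\mathcal{L}$.

**C. Ties.** We discard a point when its upper bound is strictly below the best lower bound, as the text of the original paper prescribes. Its pseudocode also discards ties. That version would remove $x_M$ from $\widetilde{\mathcal{R}}_k$ as soon as $x_M$ had been sampled.

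#### 3.2.2. Outline of the proof of Theorem 2

Fix $t$ and put $\beta=\beta_t$. By Proposition 1, the confidence intervals in an earlier round $k$ have width $\mathcal{O}(\sqrt\beta\,\delta_k^2)$, so $a_k$ and $b_k$ have regret of that order. Since $r$ grows quadratically, $\mathcal{R}_k$ lies within $\mathcal{O}(\beta^{1/4}\delta_k)$ of $x_M$. A ball of this radius holds $\mathcal{O}(\beta^{d/4})$ points of the next mesh. Hence the mesh has been halved at least a constant times $t/\beta^{d/4}$ times by time $t$.

The algorithm optimizes over a continuum, whereas $\beta$ only pays for a union bound over about $|\mathcal{L}|$ points. We therefore use the confidence bounds only on $\mathcal{L}$ and at the points $z_k,a_k,b_k$, which are determined by the data. We never need $x_M$ itself to survive.

## 4. Discussion

The exponential rate comes from matching two second-order estimates. Uncertainty is at most quadratic in the mesh size, and regret is at least quadratic in the distance to the maximizer. Measured in mesh units, the relevant region therefore always has radius $\mathcal{O}(\beta^{1/4})$, and its volume accounts for the exponent $d/4$. Apart from the confidence bounds, the proof of (2) uses only that $\beta_t$ is increasing and at least $1$.

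As in the original theorem, the constants depend on the sample path. A bound on the expected regret would require tail estimates for them, which we have not pursued.

## Appendix A. Proofs

**Proof of Proposition 1.** Write $x\in\mathcal{R}$ as a convex combination $\sum_i\lambda_iv_i$ of sampled points that are at most $\delta$ apart. Expand each $\phi(v_i)$ to first order at $x$. The linear terms cancel, so (1) gives
$$\sigma_T(x)\le\Big\|\phi(x)-\sum_i\lambda_i\phi(v_i)\Big\|\le\frac Q2\sum_i\lambda_i\|v_i-x\|^2=\frac Q4\sum_{i,j}\lambda_i\lambda_j\|v_i-v_j\|^2\le\frac{Q\delta^2}4.\qquad\blacksquare$$

The next lemma is the union bound of (Srinivas et al., 2010), with a few extra points. Put $P_k=\mathcal{L}\cup\{z_1,\dots,z_k\}$.

**Lemma 5 (Envelope)** *With probability at least $1-\alpha$, in every round $k$ we have $\ell_k\le f\le u_k$ on $P_k\cup\{a_k,b_k\}$.*

**Proof.** Covering $\mathcal{D}$ takes at least two points, so $|\mathcal{L}|\ge2$ and, by (S1), $T_k\ge k+1$. Condition on the observations up to the end of round $k$. They determine the points in question. The claim is automatic at sampled points, which leaves at most $|\mathcal{L}|+k+2-T_k\le|\mathcal{L}|+1$ others. At each of these, the Gaussian tail bound gives failure probability at most $e^{-\beta_{T_k}/2}=\alpha/(|\mathcal{L}|T_k^2)$. The total is at most $\frac32\alpha\sum_{k\ge1}(k+1)^{-2}<\alpha$. $\blacksquare$

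Interior and boundary maxima enter the main argument through the same pair of inequalities.

**Lemma 6 (Growth)** *In the setting of Theorem 2(b), there are almost surely $c,C>0$ and $g\in\mathbb{R}^d$ such that*
$$c\|x-x_M\|^2\le r(x)\le g^\top(x-x_M)+C\|x-x_M\|^2\qquad\text{for all }x\in\mathcal{D}.\tag{3}$$

**Proof.** Outside any neighbourhood of $x_M$, the function $r$ lies between two positive constants. It therefore suffices to prove (3) near $x_M$. Under (†) this is the hypothesis, with $g=0$. Under (‡) the upper bound is Taylor's theorem, with $g=-\nabla f(x_M)$. Only the lower bound under (‡) remains.

Fix $z\in\mathcal{D}$ with $\phi(z)\ne0$ and put $h=\kappa(\cdot,z)/\kappa(z,z)$. The process $f_0=f-f(z)h$ is independent of $f(z)$. The function $M(s)=\max_{\mathcal{D}}(f_0+sh)$ is convex and Lipschitz. For almost every $s$, there is thus a $K>0$ with
$$M(s+\theta)+M(s-\theta)-2M(s)\le K\theta^2\qquad\text{for all }\theta\in\mathbb{R}.\tag{4}$$
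For small $\theta$, this follows by applying Lebesgue's theorem, that a monotone function is differentiable almost everywhere, to the right derivative of $M$. For the other $\theta$ it follows from the Lipschitz bound.

Since $f(z)$ has a density and is independent of $M$, inequality (4) holds almost surely at $s=f(z)$. At this $s$, for every $x\in\mathcal{D}$,
$$M(s)=f(x_M),\qquad M(s+\theta)\ge f(x)+\theta h(x),\qquad M(s-\theta)\ge f(x_M)-\theta h(x_M).$$
Hence $r(x)\ge\theta\,(h(x)-h(x_M))-K\theta^2$. Maximizing over $\theta$ gives a finite $K_z$ with
$$\langle\phi(x)-\phi(x_M),\phi(z)\rangle^2\le K_z\,r(x)\qquad\text{for all }x\in\mathcal{D}.\tag{5}$$
This is trivial when $\phi(z)=0$. So, almost surely, (5) holds for all $z$ in a fixed countable dense subset of $\mathcal{D}$.

If the lower bound in (3) failed, there would be points $y_n\to x_M$ with $r(y_n)/\|y_n-x_M\|^2\to0$. Along a subsequence, $(\phi(y_n)-\phi(x_M))/\|y_n-x_M\|$ converges to $\partial_v\phi(x_M)$ for some unit vector $v$. This limit lies in the closed span of $\phi(\mathcal{D})$, and by (5) it is orthogonal to that span. It is therefore zero, contradicting nondegeneracy. $\blacksquare$

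**Proof of Theorem 2.** We begin with (b), on the event where the conclusions of Lemmas 5 and 6 hold. Fix a sample $x_t$, let $m$ be its round, and put $\beta=\beta_t>1$. For $k<m$ we have $\beta_{T_k}\le\beta$, so Proposition 1 gives
$$u_k-\ell_k\le\varepsilon_k:=\tfrac12Q\sqrt\beta\,\delta_k^2\qquad\text{on }\mathcal{R}_{k-1}.\tag{6}$$

*A good point survives.* We claim that every maximizer $w$ of $f$ over $P_k$ lies in $\mathcal{R}_k$. This is clear for $k=0$. For $k\ge1$, either $w=z_k$ or $w$ maximizes $f$ over $P_{k-1}$, so by induction $w\in\mathcal{R}_{k-1}$. Moreover $u_k(w)\ge f(w)\ge f(z_k)\ge\ell_k(z_k)$, so $w\in\widetilde{\mathcal{R}}_k\subseteq\mathcal{R}_k$.

*The region is small.* Let $1\le k<m$ and take $w$ as above. By (S2), $x_M$ is a convex combination $\sum_i\lambda_iv_i$ of lattice points within $\delta_k/\gamma$ of it. Averaging (3) over these points cancels the linear term, so
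$$r(w)\le\sum_i\lambda_ir(v_i)\le C\delta_k^2/\gamma^2.$$
For $x\in\{a_k,b_k\}$, Lemma 5, inequality (6) and the definition of $\widetilde{\mathcal{R}}_k$ give
$$f(x)\ge u_k(x)-\varepsilon_k\ge\ell_k(w)-\varepsilon_k\ge f(w)-2\varepsilon_k.$$
Therefore
$$c\|x-x_M\|^2\le r(x)\le(Q+C/\gamma^2)\sqrt\beta\,\delta_k^2.$$
Put $\Lambda=\sqrt{(Q+C/\gamma^2)/c}$. Both $a_k$ and $b_k$ lie within $\Lambda\beta^{1/4}\delta_k$ of $x_M$, and so $\mathcal{R}_k\subseteq B(x_M,3\Lambda\beta^{1/4}\delta_k)$.

*Counting.* Let $\rho=\max\{6\Lambda+1,\,2\operatorname{diam}\mathcal{D}\}$, where the second entry accounts for the first round. By (S1), for every $k\le m$ the points added in round $k$ lie in
$$B(x_M,\rho\beta^{1/4}\delta_k)\tag{7}$$
and are at least $\gamma\delta_k$ apart. Comparing volumes shows that there are at most $N\beta^{d/4}$ of them, where $N=(1+2\rho/\gamma)^d$. Thus $t\le mN\beta^{d/4}$. By (3) we have $r(x)\le G\|x-x_M\|$ with $G=\|g\|+C\operatorname{diam}\mathcal{D}$, and hence
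$$r(x_t)\le G\rho\,\beta^{1/4}\,2^{-m}\le G\rho\,\beta^{1/4}\,2^{-t/(N\beta^{d/4})}.$$
This is (2), with $A_0=G\rho$ and $\tau_0=(\ln2)/N$.

*Part (a).* Take $\tau=5^{-d/4}\tau_0$. Since $\beta_t/\ln t\to4$, the ratio of the right side of (2) to $e^{-\tau t/(\ln t)^{d/4}}$ tends to $0$. Any $A$ above the supremum of this ratio over all integers $t\ge2$ will do. In the one case outside (b), take $\tau=1$ and choose $A$ to accommodate the at most $|\mathcal{L}|$ samples, as explained in Remark 4. $\blacksquare$

**Proof of Corollary 3.** Apply the counting step to the last sample, for which $t\le|\mathcal{L}|$ and so $\beta\le6\ln(|\mathcal{L}|/\alpha)$. By (7), round $k$ contributes at most $N\beta^{d/4}\cdot G\rho\beta^{1/4}2^{-k}$ to the cumulative regret. Summing over $k$ gives the claim. $\blacksquare$

## Appendix B. A degenerate boundary maximum

This example is not needed for the proof. It shows that (‡) alone does not imply (2).

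Let $\mathcal{D}=[0,1]\times[-1,1]$ and let $Z_0,Z_1,\dots$ be independent standard Gaussians. Let $\psi:\mathbb{R}\to[0,1]$ be smooth and supported in $(0,1)$, with $\psi(1/2)=1$. Define
$$f(\xi,\eta)=-Z_0\xi+e^{-1/\eta^2}\Big(-Z_0+\sum_{j\ge1}j^{-1/4}Z_j\,\psi\big(4^j(\eta-2^{-j})\big)\Big).$$
The bumps have disjoint supports. The factor $e^{-1/\eta^2}$, read as $0$ at $\eta=0$, makes the kernel and almost every path infinitely differentiable.

Let $E$ be the event that $1<Z_0<2$ and $|Z_j|\le j^{1/4}$ for all $j\ge1$. It has positive probability because $\sum_je^{-\sqrt j/2}<\infty$. On $E$, the origin is the unique maximizer, (‡) holds, and $r(\xi,\eta)\ge\xi$.

Let $\mathcal{L}$ be the grid of spacing $4^{-n}$. Sample corners of dyadic squares as in Section 2.3, with $\gamma=1/2$. The first round reveals $Z_0=-f(1,0)$, and every other sample reveals at most one further $Z_j$. The posterior mean is $f$ with the unrevealed variables set to zero. On $E$, therefore, $\ell_k\le0$ everywhere, while $u_k=0$ at the origin.

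No lattice point meets the $n$th bump, and $\beta_T\ge2\ln|\mathcal{L}|>4n$. So at the point $p=(0,\eta)$ with $\eta=2^{-n}+4^{-n}/2$,
$$u_k(p)=e^{-1/\eta^2}\big(-Z_0+n^{-1/4}\sqrt{\beta_{T_k}}\big)>0.$$
Thus the origin and $p$ survive every round. The segment between them lies in each $\mathcal{R}_k$, because $\mathcal{R}_k$ is convex.

The last round consequently samples the $2^n$ points $(4^{-n},i4^{-n})$ with $1\le i\le2^n$. Hence some $t\ge2^n$ has $r(x_t)\ge4^{-n}$, although $\beta_t=\mathcal{O}(n)$. For every path in $E$ and any $A_0,\tau_0>0$, this violates (2) for all large $n$. So the conclusion of Theorem 2(b) fails for this kernel whenever $\alpha<\mathbb{P}(E)$.
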